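# Feature Normalization under Arbitrary Schedules and Training Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature scaling fixes the ratio between the steps that stochastic gradient descent takes on common and rare coefficients. Larsson (2026) found the limiting rare-subgroup risks of standardized and unscaled training for one common feature, the best constant learning rate, and a bounded expected number of rare observations. For positive noise and a nonzero rare signal, we remove all three restrictions. We determine the lowest risk attainable by any deterministic nonnegative schedule, and by any constant rate, with any fixed number of common features. The relative errors vanish with prevalence, uniformly over arbitrarily large budgets. For unscaled training we also find the exact cost of the final decay of the rate, which is of the order of the square root of prevalence. The main tool is a one-step inequality showing that oscillating and temporarily unstable rates bring no first-order gain. Under optimal schedules, the preferred scaling changes exactly once as signal moves to the rare feature, and exactly once as the budget grows. When both signals are present, dividing each feature by the square root of its standard deviation beats both rules and is the unique asymptotically best power scaling.

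**Keywords:** Feature normalization, stochastic gradient descent, learning-rate schedules, rare-subgroup risk

## 1 Introduction

A rare coefficient has to be learned from a few updates, so those updates must be large. Without scaling, the same large rate acts on the common coefficients at every observation and keeps them noisy. Standardization quiets the common coefficients, but it makes them learn as slowly as the rare one.

Larsson (2026, Theorem 3.2) quantifies this tradeoff for one common and one rare binary feature. Each scaling chooses a constant rate and a stopping time within a cap of $M$ observations. As the prevalence $q$ vanishes and $T=Mq(1-q)$ stays in a compact interval, both optimized risks approach explicit scalar minima. That paper leaves open learning-rate schedules, joint limits in which $T$ diverges, and the limiting risks with several common features.

Schedules are the strongest objection to the comparison. Unscaled training can use a large rate for almost the whole run and then lower it briefly to remove the common noise. It could also alternate between rates, or exceed the stability limit for a while. We ask what the best schedule achieves, and whether scaling still matters once it is used.

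Our main result, Theorem 3.1, gives the optimized risk over all deterministic nonnegative schedules as the solution of a scalar differential equation. It also extends the constant-rate formulas. Both parts hold for any fixed number $m$ of common features and a continuum of scalings, with relative errors that are uniform over all budgets $T\ge T_0>0$.

Scaling does still matter. A final decay removes the common error from the predictor, but it cannot undo the effect of that error on earlier rare updates. The two scalings therefore cross exactly once in signal allocation and exactly once in budget (Corollary 3.2). When $q\to0$ and $T\to\infty$ at any relative speed, the ratio of standardized to unscaled risk tends to $4/(4+m)$ for constant rates. For schedules it tends to one at an explicit rate (Corollary 3.3). Finally, Theorem 3.4 shows that an intermediate scaling avoids both costs.

**Relation to prior work.** The model, the moment recurrence, and the constant-rate formulas for $m=1$ and bounded $T$ are due to Larsson (2026). Our constant-rate proof refines that paper's argument to give relative errors. Schedules require a different argument, because the common error need not stay near an equilibrium.

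Slock (1993) derives the optimal step sequence of the normalized least-mean-squares filter for white inputs. Our treatment of standardization is the same kind of one-step minimization. Saad and Rattray (1997) and Bordelon and Mori (2026) obtain schedules by optimal control of continuous-time descriptions of learning. Bordelon and Mori (2026) and Li et al. (2026) find power-law regimes that favor a long stable phase followed by a short decay. Ge et al. (2019) bound the final-iterate risk of step decay. Colomban et al. (2026) give asymptotic equivalents for a parametric family of schedules in a model whose coordinates decouple. In our model the coupling between coordinates determines the answer, and the lower bound covers every schedule of the exact discrete recurrence.

That lower bound uses a storage function in the sense of Willems (1972). Angeli et al. (2012) use this device to show that steady operation of a control system is optimal on average. What is new here is the particular inequality and its use across two time scales. Some such argument is needed, since occasional long steps do accelerate deterministic gradient descent (Altschuler and Parrilo, 2025).

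Larsson and Wallin (2025) study powers of the variance as scale factors under explicit regularization. Division by the square root of the standard deviation is known as Pareto scaling (van den Berg et al., 2006), and it resembles the preconditioner of AdaGrad (Duchi et al., 2011).

## 2 Normalization, schedules, and rare-subgroup risk

Let $I_1,\dots,I_m,J$ be independent Bernoulli variables with $\Pr(I_j=1)=1/2$ and $\Pr(J=1)=q<1/2$. Put $x=(I_1-\frac12,\dots,I_m-\frac12,J-q)^\top$ and
$$y=x^\top\beta^*+\varepsilon,\qquad \mathbb E(\varepsilon\mid x)=0,\qquad \mathbb E(\varepsilon^2\mid x)=\nu .$$
The index $R$ denotes the last, rare coordinate. We write
$$b=q(1-q),\quad w=(1-q)^2,\quad s=\sum_{j\le m}(\beta_j^*)^2,\quad r=(\beta_R^*)^2,\quad v=\frac s4+r .$$

**Scaling and the schedule.** Training starts at $\beta_0=0$ and uses one fresh observation per update. On the original coefficient scale,
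$$\beta_{k+1}=\beta_k-\operatorname{diag}(4u_k,\dots,4u_k,\alpha_k)\,x_k(x_k^\top\beta_k-y_k),\qquad u_k=c\,\alpha_k. \tag{1}$$
A *schedule* is any deterministic sequence $\alpha_k\ge0$. The scaling determines the ratio $c>0$. Dividing each feature by the $p$th power of its standard deviation gives $c=(4b)^p/4$. Unscaled training (U) therefore has $c=1/4$, and standardization (S) has $c=b$.

**Exact moments.** Let $G_k=\frac14\sum_{j\le m}\mathbb E(\beta_{j,k}-\beta_j^*)^2$ and $H_k=\mathbb E(\beta_{R,k}-\beta_R^*)^2$. For an independent test point, the rare-subgroup risk is
$$R_k=\tfrac12\mathbb E\big[(x^\top(\beta_k-\beta^*))^2\mid J=1\big]=\tfrac12(G_k+wH_k).$$
Starting from $(G_0,H_0)=(s/4,r)$, the moments obey
$$\begin{aligned}G_{k+1}&=A(u_k)G_k+mu_k^2(\nu+bH_k),& A(u)&=1-2u+mu^2,\\ H_{k+1}&=D(\alpha_k)H_k+b\alpha_k^2(\nu+G_k),& D(\alpha)&=1-2b\alpha+b(1-3b)\alpha^2 .\end{aligned} \tag{2}$$
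This one-step identity appears in Larsson (2026, Appendix D). To obtain it, square each coordinate of the error in (1). Then use $x_j^2=1/4$ for $j\le m$, $\mathbb Ex_R^2=b$, and $\mathbb Ex_R^4=b(1-3b)$. Independence and centering remove all cross terms.

Since $A(u)\ge\max(0,1-2u)$ and $D(\alpha)\ge\max(0,1-2b\alpha)$, we have for $j\le k$
$$G_k\ge G_j\Big(1-2\sum_{i=j}^{k-1}u_i\Big),\qquad H_k\ge H_j\Big(1-2b\sum_{i=j}^{k-1}\alpha_i\Big). \tag{3}$$

## 3 Oracle risks and the choice of scaling

**The two oracles.** For a ratio $c$ and a cap $M$, the constant-rate oracle and the schedule oracle are
$$R_c^*(M)=\inf_{\alpha\ge0,\ 0\le k\le M}R_k(\alpha,\dots,\alpha),\qquad R_c^\dagger(M)=\inf_{\alpha_0,\dots,\alpha_{M-1}\ge0}R_M(\alpha_0,\dots,\alpha_{M-1}).$$
The second includes early stopping, since rates may be zero. Neither imposes stability, and both may use the model parameters. We write the subscripts U and S for $c=1/4$ and $c=b$.

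### 3.1 Oracle risks at every budget

For $\mu\ge0$, let $\mathcal A_\mu=\{\alpha\in[0,1]:\mu\alpha<1\}$ and
$$d(\alpha)=\alpha(2-\alpha),\qquad g(\alpha)=\frac{\nu\mu\alpha}{1-\mu\alpha}.$$
When $\mu=mc/2$ and the term $bH_k$ in (2) is ignored, $g(\alpha)$ is the equilibrium of the common error at the constant rate $\alpha$. For an initial error $z>0$, the constant-rate objective and its minimum are
$$f_\mu(\alpha;z,t)=g+ze^{-td}+\frac{\alpha(\nu+g)}{2-\alpha}(1-e^{-td}),\qquad K_\mu(z,t)=\min_{\alpha\in\mathcal A_\mu}f_\mu(\alpha;z,t). \tag{4}$$

For schedules, define the *learning speed* at error $h$ by
$$\Gamma_\mu(h)=\max_{\alpha\in\mathcal A_\mu}\big\{d(\alpha)h-\alpha^2(\nu+g(\alpha))\big\}, \tag{5}$$
and call the maximizer $a(h)$. Let $\Phi_\mu(z,t)$ solve $\dot\Phi=-\Gamma_\mu(\Phi)$ from the initial value $z$. Equivalently,
$$\int_{\Phi_\mu(z,t)}^{z}\frac{dh}{\Gamma_\mu(h)}=t. \tag{6}$$
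For $\mu=0$ we have $\Gamma_0(h)=h^2/(\nu+h)$, and (6) reads $\log(z/\Phi)+\nu(1/\Phi-1/z)=t$. In general, the first-order condition in (5) gives
$$h=\frac{\nu a(2-\mu a)}{2(1-a)(1-\mu a)^2},\qquad \Gamma_\mu(h)=\frac{\nu a^2(2-\mu a^2)}{2(1-a)(1-\mu a)^2},$$
so (6) is the integral of a rational function of $a$. Appendix A.1 shows that $a(h)=h/\nu+O(h^2)$ and
$$\frac{h^2}{\nu+(1+\mu)h}\le\Gamma_\mu(h)\le\Gamma_0(h)-\nu\mu\,a(h)^3 . \tag{7}$$

**Theorem 3.1 (Oracle risks for all schedules and budgets).** *Fix $m\ge1$, $s\ge0$, and $r,\nu,T_0>0$. Let $q$ be sufficiently small, and let $M$ be any cap with $T=Mb\ge T_0$. For any ratio $c$ with $b\log^2(1/b)\le c\le1/4$, put*
$$\mu=\frac{mc}2,\qquad \epsilon_c=\frac bc\log\frac1b .$$

1. *The schedule oracles satisfy*
$$\begin{aligned}R_S^\dagger(M)&=\tfrac12\Phi_0(v,T)\,\{1+O(b)\},\\ R_c^\dagger(M)&=\tfrac12\Phi_\mu(r,T)\,\{1+O(\epsilon_c)\}+\sqrt{m\nu b\,\Gamma_\mu(\Phi_\mu(r,T))}.\end{aligned} \tag{8}$$
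2. *The constant-rate oracles satisfy*
$$R_S^*(M)=\tfrac12K_0(v,T)\,\{1+O(b)\},\qquad R_c^*(M)=\tfrac12K_\mu(r,T)\,\{1+O(\epsilon_c)\}. \tag{9}$$

*The threshold on $q$ and the implied constants depend only on $m,s,r,\nu,T_0$.*

Unscaled training is the case $\mu=m/8$ and $\epsilon_c=4b\log(1/b)$. Taking $m=1$ and bounded $T$ in (9) recovers Theorem 3.2 of Larsson (2026) for $r,\nu>0$, with the same error rates. For U, the square-root term in (8) has relative size of order $\sqrt b$, so it dominates the remainder.

**Why a schedule does not remove the difference.** Under S, the total error falls at the full speed $\Gamma_0$, but it starts from $v$. Under U, the common signal is learned almost at once, so the error starts from $r$. Each rare update then sees the extra residual variance $g$, which lowers the speed to $\Gamma_{m/8}$.

A schedule attaining (8) for U uses the rate $a(h)$ along the flow and ends with $n$ steps devoted to the common coefficients. These steps leave a common error of about $m\nu/n$ and forgo about $nb\Gamma_\mu$ of rare progress. Balancing the two gives the square-root term. The decay occupies a fraction of order $\sqrt b$ of the run.

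**Proof outline.** The main task is to show that no irregular schedule is faster. Lemma A.1 proves that, for every rate $\alpha\ge0$ and every common error $G>0$,
$$d(\alpha)h-\alpha^2(\nu+G)\le\Gamma_\mu(h)+\Lambda(h)\log(G'/G).$$
Here $G'$ is the next common error and $\Lambda$ is an explicit weight. The left side is, to leading order, the rare progress made in one step divided by $b$. A step can therefore beat the speed $\Gamma_\mu$ only by raising $\log G$, and these gains telescope after truncation.

A second inequality shows that $1/G$ grows by at most $1/(m\nu)$ per step. A small final common error thus forces a long final stretch of small rates, which gives the square-root term. Appendix A proves part 1, and Appendix B proves part 2.

### 3.2 Unique crossings in signal and budget

If $q\to0$ and $Mb\to\tau\in(0,\infty)$, the schedule oracles converge to $L_S^\dagger=\Phi_0(v,\tau)/2$ and $L_U^\dagger=\Phi_{m/8}(r,\tau)/2$.

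**Corollary 3.2 (Signal allocation and budget).**

1. *Fix $v,\nu,\tau>0$ and put $r=\theta v$ with $0<\theta\le1$. There is a unique $\theta_*\in(0,1)$ at which $L_U^\dagger=L_S^\dagger$. U is better below it, and S is better above it.*
2. *Fix $s,r,\nu>0$. There is a unique $\tau_*\in(0,\infty)$ at which $L_U^\dagger=L_S^\dagger$. U is better below it, and S is better above it.*

*Proof.* Let $\mu=m/8$. In part 1, $L_S^\dagger$ is constant. The flow $\Phi_\mu(\theta v,\tau)$ is continuous and strictly increasing in $\theta$, and it tends to zero with $\theta$. At $\theta=1$ it exceeds $\Phi_0(v,\tau)$, because $\Gamma_\mu<\Gamma_0$ by (7).

For part 2, the time U needs to reach a level $z\le r$, minus the time S needs, is
$$\Xi(z)=\int_z^r\Big(\frac1{\Gamma_\mu}-\frac1{\Gamma_0}\Big)dh-\int_r^v\frac{dh}{\Gamma_0}.$$
Thus $L_U^\dagger-L_S^\dagger$ has the sign of $\Xi(\Phi_\mu(r,\tau))$. By (7), the first integrand is at least a positive multiple of $1/h$. As $z$ falls from $r$ to zero, $\Xi(z)$ therefore increases strictly from a negative value to $+\infty$. ∎

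For constant rates and $m=1$, Larsson (2026) proves the analogue of part 1 and the existence, but not the uniqueness, of a budget crossing.

### 3.3 Joint limits

**Corollary 3.3 (Large budgets).** *Fix $m\ge1$, $s\ge0$, and $r,\nu>0$. If $q\to0$ and $T=Mb\to\infty$ at any relative speed, then $R_S^\dagger\sim\nu/(2T)$ and*
$$\frac{R_S^*}{R_U^*}\longrightarrow\frac4{4+m},\qquad \frac{R_U^\dagger}{R_S^\dagger}=1+(1+o(1))\Big(\frac m8\,\frac{\log T}T+2\sqrt{mb}\Big).$$

*Proof.* Lemma B.1 gives $K_\mu\sim\nu(1+2\mu)(\log T)/(4T)$, and the first ratio follows from (9). By (7), $1/\Gamma_\mu(h)=\nu/h^2+(1+\mu)/h+O(1)$. Integrating in (6) gives $\nu/\Phi_\mu=T-(1+\mu)\log T+O(1)$. Hence
$$\frac{\Phi_\mu(r,T)}{\Phi_0(v,T)}=1+\mu\frac{\log T}T+O(1/T),\qquad \frac{2\sqrt{m\nu b\,\Gamma_\mu(\Phi_\mu)}}{\Phi_\mu}=2\sqrt{mb}\,\{1+O(1/T)\}.$$
Substitute these into (8), and note that $b\log(1/b)=o(\sqrt b)$. ∎

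### 3.4 The best relative scaling

The formulas suggest taking $b\ll c\ll1$, so that the error starts from $r$ and also falls at the full speed. The next theorem identifies the best order of $c$. We write $\asymp$ for equality up to positive constant factors.

**Theorem 3.4 (Best scaling).** *Fix $m\ge1$, $s,r,\nu>0$, and $0<T_0<T_1$. Let $q$ be sufficiently small and $T=Mb\in[T_0,T_1]$.*

1. *If the step matrices in (1) are replaced by any deterministic diagonal matrices, then $R_M\ge\frac12\Phi_0(r,T)-O(b)$.*
2. *Uniformly over $0<c\le1/4$,*
$$R_c^\dagger(M)-\tfrac12\Phi_0(r,T)\asymp\min\{1,\ c+b/c\}.$$

For scaling by the $p$th power of the standard deviation, with $0\le p\le1$, the excess is of order $b^{\min(p,1-p)}$. Every interior power thus matches, in the limit, a separately tuned schedule for each coordinate. U and S both stay a constant above this benchmark. Pareto scaling, $p=1/2$, is the only power that attains the smallest order, $\sqrt b$. Appendix C gives the proof.

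## 4 Discussion

Unscaled training pays for common noise twice: in the final predictor, and in each rare update. In the limit, a schedule removes the first cost but not the second. Standardization pays for learning the common signal slowly. These costs keep the two rules apart at finite budgets, except at the crossings. At large budgets, the factor $4/(4+m)$ arises only because the rate is held constant.

The results assume independent binary features, population preprocessing, fresh observations, and fixed $m$. They require $r,\nu>0$, whereas the additive bounds of Larsson (2026) also cover zero signal and zero noise. Our constants are not explicit, so they do not certify a gap at a specified prevalence. For ratios $c<b\log^2(1/b)$ other than $c=b$, we determine only the order of the excess risk. Averaging, data-dependent stopping, and adaptive optimizers remain open.

## AI Disclosure

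An AI model derived the results and wrote this paper. No proof relies on numerical computation.

## Supplementary Materials

Appendix A proves the schedule formulas, Appendix B the constant-rate formulas, and Appendix C the comparison of scalings.

Throughout, $\ell=\log(1/b)$, $\mu\in[0,m/8]$, and $z\in\{r,v\}$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $m,s,r,\nu,T_0$, and in Appendix C also on $T_1$. We take $q$ small in terms of the same quantities. Note that $w=1-O(b)$, and that $4b\ell\le\epsilon_c\le1/\ell$ in Theorem 3.1.

## A Proof of the schedule characterization

### A.1 The scalar flow

We drop the subscript $\mu$ when it is clear. Put $\psi(\alpha)=\alpha^2(\nu+g(\alpha))=\nu\alpha^2/(1-\mu\alpha)$, so that $\psi''\ge2\nu$. The objective in (5) is strictly concave. For $h>0$ its maximizer is interior and solves
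$$2h(1-a)=\psi'(a).$$
By the implicit function theorem, $a$ is smooth in $(h,\mu)\in[0,v]\times[0,m/8]$. It has $a(0)=0$ and $\partial_ha=2(1-a)/(\psi''(a)+2h)>0$. Hence $a=h/\nu+O(h^2)$, and compactness gives
$$a(h)\asymp h,\qquad 1-\mu a(h)\ge\kappa\qquad(0<h\le v). \tag{10}$$
The function $\Gamma$ is smooth, with $\Gamma(0)=0$ and $\Gamma'=d(a)\in[0,1]$.

For the lower bound in (7), use $\alpha=h/(\nu+(1+\mu)h)$, for which $g=\nu\mu h/(\nu+h)\le\mu h$. The upper bound follows from $g(a)\ge\nu\mu a$.

By (7), the time derivative of $1/\Phi$ lies in $[\kappa,C]$. Therefore
$$\Phi(z,t)\asymp\frac1{1+t},\qquad \Phi(z,t)\le(1+C\delta)\,\Phi(z,(1+\delta)t)\quad(\delta\ge0). \tag{11}$$
Also $0\le\ddot\Phi=\Gamma'(\Phi)\Gamma(\Phi)\le C\Phi^3$, so $\Phi$ is convex in time.

The *Euler sequence* with step $\delta\le1/2$ is $h_0=z$, $h_{k+1}=h_k-\delta\Gamma(h_k)$. It decreases, with $h_{k+1}\ge(1-\delta)h_k$ and $\Gamma(h_{k+1})\ge(1-\delta)\Gamma(h_k)$. Thus $\int_{h_{k+1}}^{h_k}dh/\Gamma$ lies between $\delta$ and $\delta/(1-\delta)$. By (6) and (11), uniformly in $k$,
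$$h_k=\Phi(z,kb)\{1+O(b)\}\quad\text{whenever }\delta=b\{1+O(b)\}. \tag{12}$$

### A.2 Standardization

Let $c=b$ and $W_k=G_k+H_k$, so that $wW_k\le2R_k\le W_k$. Adding the equations in (2) gives
$$W_{k+1}=(1-2b\alpha_k)W_k+b\alpha_k^2\big[(1-3b+mb^2)H_k+(1+mb)(G_k+\nu)\big].$$
The bracket lies between the values of $\chi(W_k+\nu)$ at $\chi=1-3b$ and $\chi=1+mb$. With $\delta=b/\chi$ and $\tilde\alpha=\chi\alpha_k$, each of the two bounding updates has the form
$$W\longmapsto(1-\delta d(\tilde\alpha))W+\delta\tilde\alpha^2\nu . \tag{13}$$
This map increases in $W$, and its minimum over $\tilde\alpha\ge0$ is $W-\delta\Gamma_0(W)$. By induction, the infimum of $W_M$ over schedules lies between two Euler sequences started at $v$. Equation (12) gives the first line of (8).

### A.3 A one-step inequality for every rate

In the rest of this appendix, $0<c\le1/4$ and $\mu=mc/2$. Define
$$\rho(h)=\frac{a(h)}{1-\mu a(h)},\qquad \Lambda(h)=\frac{m\nu\rho(h)^2}4 .$$
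By (10), $\Lambda$ is smooth and $\Lambda(h)\asymp h^2$.

**Lemma A.1.** *Let $h,X>0$, $\alpha\ge0$, $u=c\alpha$, and $X'\ge X-2uX+mu^2(X+\nu)$. Then $X'>0$,*
$$\frac1{X'}\le\frac1X+\frac1{m\nu}, \tag{14}$$
*and*
$$d(\alpha)h-\alpha^2(\nu+X)\le\Gamma(h)+\Lambda(h)\log\frac{X'}X . \tag{15}$$

*Proof.* Put $Y=X+\nu$. Minimizing over $u$ gives $X'\ge X-X^2/(mY)>0$. The reciprocal of this bound is $1/X+1/((m-1)X+m\nu)$, which proves (14).

Suppose $0<u\le1/2$. Then
$$\frac{X'}X\ge(1-2u)\cdot1+2u\cdot\frac{muY}{2X},$$
and the right side is a convex combination. Concavity of the logarithm and the bound $\log t\ge1-1/t$ give
$$\log\frac{X'}X\ge2u\log\frac{muY}{2X}\ge2u-\frac4m+\frac{4\nu}{mY}.$$
The outer inequality also holds at $u=0$, where its right side is negative. Multiply it by $\Lambda$ and add $\alpha^2Y$ to obtain
$$\alpha^2Y+\Lambda\log\frac{X'}X\ \ge\ \alpha^2Y+\frac{\nu^2\rho^2}Y-\nu\rho^2(1-\mu\alpha)\ \ge\ 2\nu\rho\alpha-\nu\rho^2(1-\mu\alpha).$$
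The last expression equals $\psi(a)+\psi'(a)(\alpha-a)$, because $\psi(a)=\nu\rho a$ and $\psi'(a)=2\nu\rho+\nu\mu\rho^2$. The concave function
$$\alpha\longmapsto d(\alpha)h-\psi(a)-\psi'(a)(\alpha-a)$$
has derivative zero at $a$, where its value is $\Gamma(h)$. This proves (15) for $u\le1/2$.

Suppose $u>1/2$. Then $\alpha>2$ and $d(\alpha)<0$, so it suffices to show that $\Lambda\log(X/X')\le\alpha^2Y$. If $m\ge4$, then $mu^2\ge2u$, so $X'\ge X$. If $m\le3$, then $\mu\le3/8$, $\rho\le2$, and $\Lambda\le m\nu$. Equation (14) then gives
$$\Lambda\log(X/X')\le m\nu\log\{1+X/(m\nu)\}\le X\le\alpha^2Y.\qquad∎$$

### A.4 A lower bound on the rare error

**Lemma A.2.** *For every $c\in(0,1/4]$, every schedule, and every $k\ge0$,*
$$H_k\ge(1-Cb\ell)\,\Phi_\mu(r,kb).$$

*Proof.* Let $h_k$ be the Euler sequence with step $b$ started at $r$. To keep the logarithm finite, set
$$\lambda=1-\frac{(3r+1)b}\nu,\qquad X_k=\frac{G_k+b}\lambda,\qquad\text{so that}\quad \lambda(X_k+\nu)=G_k+\nu-3br .$$
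By (2), $X_{k+1}\ge X_k-2u_kX_k+mu_k^2(X_k+\nu)$. Lemma A.1 therefore applies at each step.

*Truncation.* Define
$$\xi_k=\frac{d(\alpha_k)h_k-\alpha_k^2(\nu+X_k)-\Gamma(h_k)}{\Lambda(h_k)}.$$
The first two terms of the numerator sum to at most $h_k^2/(h_k+\nu+X_k)$. Hence $\xi_k\le C_0$ for a positive constant $C_0$. Since $\mu h_k\le mr/8$, equation (7) also gives $\xi_k\le0$ when $X_k\ge mr/8$. Put
$$\bar X=e^{C_0}mr/8,\qquad V_k=\log\min(X_k,\bar X),\qquad \Delta_k=V_{k+1}-V_k .$$

We claim that $\xi_k\le\Delta_k$. If $X_{k+1}\le\bar X$, this follows from (15). If $X_{k+1}>\bar X$, then $\Delta_k\ge0$, and $\Delta_k\ge C_0$ when $X_k<mr/8$. The two bounds on $\xi_k$ then prove the claim.

Since $X_k\ge b$, we have $|V_k|\le C\ell$. By (14), $\Delta_k\ge-C_1$, where $C_1=\log\{1+\bar X/(m\nu)\}$.

*Summation.* Let
$$\omega_k=\frac{\Lambda(h_k)}{h_{k+1}}=\frac{\Lambda(h_k)/h_k}{1-b\Gamma(h_k)/h_k}.$$
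Because $\Lambda$ and $\Gamma$ are smooth and vanish at zero, this is a uniformly Lipschitz function of the monotone sequence $h_k$. The sequences $\omega_k$ and $\omega_k^2$ thus have supremum and total variation at most $C$. Summation by parts gives, for every $k$,
$$\Big|\sum_{j<k}\omega_j\Delta_j\Big|+\Big|\sum_{j<k}\omega_j^2\Delta_j\Big|\le C\ell .$$
Moreover, $b\sum_j\omega_j^2\le C\sum_jb\Gamma(h_j)\le Cr$ and $\Delta_j^2\le C\ell(\Delta_j+2C_1)$. It follows that
$$\sum_{j<k}(b\omega_j\Delta_j)^2\le Cb^2\ell(\ell+1/b)\le Cb\ell .$$
Each $|b\omega_j\Delta_j|$ is at most $1/2$. The products $\Pi_k=\prod_{j<k}(1-b\omega_j\Delta_j)$ therefore satisfy $|\log\Pi_k|\le C_2b\ell$ for all $k$. Set $\pi_k=e^{-C_2b\ell}\Pi_k$, which lies in $[1-Cb\ell,1]$.

*Comparison.* We show by induction that $H_k\ge\lambda\pi_kh_k$. This holds at $k=0$. For the inductive step, use $\pi_k\le1$, $\lambda h_k\le r$, and $0\le D(\alpha)=1-bd(\alpha)-3b^2\alpha^2$:
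$$\begin{aligned}H_{k+1}&\ge\pi_k\big[D(\alpha_k)\lambda h_k+b\alpha_k^2(G_k+\nu)\big]\\ &\ge\lambda\pi_k\big[h_k-bd(\alpha_k)h_k+b\alpha_k^2(X_k+\nu)\big]\\ &=\lambda\pi_k\big[h_{k+1}-b\Lambda(h_k)\xi_k\big]\ \ge\ \lambda\pi_{k+1}h_{k+1}.\end{aligned}$$
Equation (12) completes the proof. ∎

### A.5 The cost of a small final common error

Let $c\ge b\ell^2$. Write $\phi=\Phi_\mu(r,T)$ and $\gamma=\Gamma_\mu(\phi)$, so that $\phi\asymp1/T$ and $\gamma\asymp1/T^2$. Fix any schedule, and put
$$\tilde G_k=\frac{G_k}{m\nu},\qquad N=\frac1{\tilde G_M},\qquad n=\min\big\{M,\ \max(0,\lfloor(1-b)N-1\rfloor)\big\}.$$
If $G_M=0$, take instead any $N$ large enough that $n=M$. We claim that the last $n$ steps are small in total:
$$2\sum_{k=M-n}^{M-1}u_k\le1+9\ell . \tag{16}$$

Assume $n\ge1$. For $M-n\le k\le M$, let $i_k=N-(M-k)$, so that $i_k\ge bN+1$. Backward induction with (14) gives $\tilde G_k\le1/i_k$. By (2), $u_k^2\le\tilde G_{k+1}-\tilde G_k+2u_k\tilde G_k$. Multiplying by $i_{k+1}\in[i_k,2i_k]$ yields
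$$i_{k+1}u_k^2\le i_{k+1}\tilde G_{k+1}-i_k\tilde G_k+4u_k .$$
The left side is at least $6u_k-9/i_{k+1}$. Summing over $k$ proves (16), because $i_M\tilde G_M\le1$ and $\sum_k1/i_{k+1}\le\log(N/i_{M-n})\le\ell$.

Now (3), (16), Lemma A.2, and the convexity of $\Phi$ give
$$H_M\ge(1-C\epsilon_c)\,\Phi_\mu(r,T-nb)\ge(1-C\epsilon_c)(\phi+nb\gamma).$$
If $n=M$, then $nb\gamma=T\gamma\ge2\sqrt{m\nu b\gamma}$ for small $b$, since $T^2\gamma\ge\kappa$. Otherwise $n\ge(1-b)N-2$, and
$$G_M+nb\gamma\ge\frac{m\nu}N+(1-b)Nb\gamma-2b\gamma\ge2\sqrt{(1-b)m\nu b\gamma}-2b\gamma .$$
Both $\gamma$ and $\sqrt\gamma$ are $O(\phi)$. In either case, therefore,
$$2R_M\ge(1-C\epsilon_c)\phi+2\sqrt{m\nu b\gamma}.$$
This is the lower bound in the second line of (8).

### A.6 A schedule that attains the bound

Again let $h_k$ be the Euler sequence with step $b$ started at $r$.

**Lemma A.3.** *There is a constant $C_3$ such that, for $C_3b\le c\le1/4$, the schedule $\alpha_k=a(h_k)$ satisfies*
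$$H_k\le(1+Cb/c)h_k\quad(k\ge0),\qquad G_k\le C(c+b/c)h_k\quad(kb\ge T_0/2).$$

*Proof.* Put $g_k=g(\alpha_k)$, $\zeta_k=1-A(u_k)=2u_k(1-\mu\alpha_k)$, and $\lambda_+=1+2br/\nu$. The sequence $g_k$ decreases, and $mu_k^2\nu=\zeta_kg_k$. We have $\zeta_k\le1/2$, and (10) gives $\zeta_k\asymp ch_k$ and $g_k\le Cch_k$.

Suppose that $H_j\le2r$ for $j\le k$. For these $j$,
$$G_{j+1}\le(1-\zeta_j)G_j+\lambda_+\zeta_jg_j. \tag{17}$$
The excess $E_j=\max(0,G_j-\lambda_+g_j)$ then satisfies $E_{j+1}\le(1-\zeta_j)E_j+\lambda_+(g_j-g_{j+1})$. Summing gives $\sum_{j\le k}\zeta_jE_j\le G_0+\lambda_+g_0\le C$. Next, compare
$$\begin{aligned}H_{j+1}&\le(1-bd(\alpha_j))H_j+b\alpha_j^2\{\lambda_+(\nu+g_j)+E_j\},\\ h_{j+1}&=(1-bd(\alpha_j))h_j+b\alpha_j^2(\nu+g_j).\end{aligned}$$
Since $\alpha_j^2/h_{j+1}\le C\zeta_j/c$, we obtain
$$\frac{H_{k+1}}{h_{k+1}}\le\lambda_++\sum_{j\le k}\frac{b\alpha_j^2E_j}{h_{j+1}}\le1+\frac{Cb}c .$$
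For large $C_3$ this gives $H_{k+1}\le2r$, so the first bound holds for all $k$ by induction.

For large $C_3$ we also have $h_{k+1}/h_k\ge1-bh_k/\nu\ge1-\zeta_k/2$. By (17), the ratio $Q_k=G_k/h_k$ obeys $Q_{k+1}\le(1-\zeta_k/2)Q_k+Cc\zeta_k$. Hence
$$Q_k\le Cc+Q_0\exp\Big(-\frac12\sum_{j<k}\zeta_j\Big).$$
When $kb\ge T_0/2$, equations (11) and (12) give $\sum_{j<k}\zeta_j\ge\kappa ckh_k\ge\kappa c/b$. The exponential is then $O(b/c)$. ∎

Running this schedule to the cap gives
$$2R_M\le\{1+C(c+b/c)\}\,\Phi_\mu(r,T)\qquad(C_3b\le c\le1/4). \tag{18}$$
If $c\le\sqrt b$, then $c\le b/c$, and (18) proves the upper bound in (8).

Suppose $c>\sqrt b$. Let $n=\lceil\sqrt{m\nu/(b\gamma)}\rceil$. Then $n\asymp T/\sqrt b$, so $n\le M/2$. Follow Lemma A.3 for $M-n$ steps. Taylor's theorem, with $\ddot\Phi\le C\Phi^3$ and $(nb)^2\le CbT^2$, gives $\Phi_\mu(r,T-nb)\le\phi+nb\gamma+Cb\phi$. Therefore
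$$0<G_{M-n}\le Cc\phi,\qquad H_{M-n}\le\phi+nb\gamma+C(b/c)\phi .$$

For the last $n$ steps, use the deterministic rates $u_k=G_k/\{m(G_k+\nu+bH_k)\}$. Then
$$G_k-G_{k+1}=mu_k^2(G_k+\nu+bH_k)\ge m\nu c^2\alpha_k^2 .$$
Thus $G_k$ decreases, and $b\sum\alpha_k^2\le C(b/c)\phi$ over these steps. Since $H_{k+1}\le H_k+b\alpha_k^2(H_k+C)$, Gronwall's inequality gives $H_k\le H_{M-n}+C(b/c)\phi\le2r$ throughout. The computation that proved (14), with $\nu+bH_k$ in place of $\nu$, now gives
$$\frac1{G_{k+1}}\ge\frac1{G_k}+\frac1{m(G_k+\lambda_+\nu)} .$$
This first yields $G_{M-n+j}\le C/j$ for $j\ge1$. Substituting that bound back yields $m\lambda_+\nu/G_M\ge n-C\log n$. Because $1/n\le C\sqrt b\,\phi$ and $(\log n)/n\le C\sqrt b\,\ell$, we obtain $G_M\le m\nu/n+Cb\ell\phi$. Finally,
$$2R_M\le\phi+nb\gamma+\frac{m\nu}n+C\epsilon_c\phi\le(1+C\epsilon_c)\phi+2\sqrt{m\nu b\gamma}.$$
This completes the proof of part 1 of Theorem 3.1. ∎

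## B Proof of the constant-rate characterization

The reduction to the full cap, the split on the size of $k\alpha$, and the floor on the recovery rate follow Larsson (2026, Appendix B). We make the errors relative and uniform in $T$ and $c$.

### B.1 The scalar problem

**Lemma B.1.** *Uniformly in $\mu$ and $T\ge T_0/2$, the following hold.*

1. *$f_\mu(\alpha;z,t)\ge K_\mu(z,T)$ for $\alpha\in\mathcal A_\mu$ and $0\le t\le T$.*
2. *$K_\mu(z,T)\asymp\log(2+T)/T$, and $K_\mu(z,T)\sim\nu(1+2\mu)(\log T)/(4T)$ as $T\to\infty$.*
3. *$K_\mu(z,T)\le(1+C\delta)K_\mu(z,(1+\delta)T)$ for $0\le\delta\le1$.*

*Proof.* The objective is monotone in $t$, and $f_\mu(\alpha;z,0)\ge z=f_\mu(0;z,T)$. This proves part 1.

For bounded $T$, we have $ze^{-T}\le K_\mu\le z$. Every minimizer has $g\le z$, so $|\partial_tf_\mu|\le C$ there. Parts 2 and 3 follow on bounded ranges.

For large $T$, the rate $(\log T)/(2T)$ gives the upper bound in part 2. A minimizer must then have $e^{-Td}\le C(\log T)/T$. This implies
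$$2\alpha\ge d\ge(1-o(1))\frac{\log T}T,\qquad f_\mu\ge(1-o(1))\,\nu\big(\mu+\tfrac12\big)\alpha .$$
Part 2 follows, and minimizers tend to zero.

For part 3, let $\alpha$ minimize at $(1+\delta)T$. Since $\alpha$ is small, there is $\alpha'\in[\alpha,(1+2\delta)\alpha]$ with $d(\alpha')=(1+\delta)d(\alpha)$. Using $\alpha'$ at time $T$ leaves the exponential in (4) unchanged and multiplies the noise terms by $1+O(\delta)$. ∎

For $\delta=b\{1+O(b)\}$ and $\alpha\ge0$ with $\mu\alpha<1$, define the discrete objective
$$\hat f(\alpha,k)=g+zP^k+\delta\alpha^2(\nu+g)\sum_{j<k}P^j,\qquad P=1-\delta d(\alpha).$$
Replacing a rate $\alpha>1$ by one does not increase any term. For $\alpha\le1$, we can write $P=e^{-\delta'd}$, which gives
$$\hat f(\alpha,k)=f_\mu(\alpha;z,k\delta')\quad\text{for some }\delta'\in[\delta,\delta/(1-\delta)]. \tag{19}$$
Lemma B.1 therefore yields
$$\hat f(\alpha,k)\ge(1-Cb)K_\mu(z,T)\qquad(k\le M). \tag{20}$$
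At a minimizer for any budget, $f_\mu$ is nonincreasing in time, because it starts at or above $z$ and ends at or below $z$. By (19), a minimizer for the budget $M\delta$ has $\hat f(\alpha,M)\le K_\mu(z,M\delta)\le(1+Cb)K_\mu(z,T)$.

Under S, the bounding recursions (13) at a constant rate equal $\hat f(\tilde\alpha,k)$ with $\mu=0$ and $z=v$. The last two bounds prove the first formula in (9).

### B.2 Lower bounds over all rates and stops

Let $b\ell^2\le c\le1/4$ and $K=K_\mu(r,T)$, so that $K\le r$. Put $\vartheta=2r/(\nu+2r)$, the value of $\mu\alpha$ at which $g=2r$. Fix a rate $\alpha$ and a stop $k\le M$, and write $u=c\alpha$, $A=A(u)$, and $D=D(\alpha)$.

If $\alpha\ge3$, then $D\ge1$ and $H_k\ge r$. If $2(1-\vartheta)ku\le\ell$, then (3) gives $H_k\ge(1-C\epsilon_c)r$. We may therefore assume that $\alpha<3$ and $2(1-\vartheta)ku>\ell$.

If $\mu\alpha\ge\vartheta$, then $mu^2\ge2\vartheta u$ and $1-A\le2(1-\vartheta)u$. Hence
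$$G_k\ge mu^2\nu\sum_{j<k}A^j\ge2\vartheta u\nu\cdot\frac12\min\Big\{k,\frac1{2(1-\vartheta)u}\Big\}=r .$$

If $\mu\alpha<\vartheta$, then $A^k\le b$, $g\le Cu$, and $D-A\ge2(1-\vartheta)u-2b\alpha\ge\kappa u$. Insert $G_j\ge g(1-A^j)$ into the rare recurrence to get
$$H_k\ge rD^k+b\alpha^2(\nu+g)\sum_{j<k}D^j-\frac{b\alpha^2g\,D^k}{D-A}.$$
The subtracted term is at most $CbD^k$. With $\delta=b/(1-3b)$ and $\tilde\alpha=(1-3b)\alpha$, we have
$$D=1-\delta d(\tilde\alpha),\qquad b\alpha^2\ge\delta\tilde\alpha^2. \tag{21}$$
Also $g(\alpha)\ge g(\tilde\alpha)$. Thus $2R_k\ge(1-Cb)\hat f(\tilde\alpha,k)$ with $z=r$, and (20) applies.

In every case, $2R_k\ge(1-C\epsilon_c)K$.

### B.3 Recovery

Let $\alpha^*$ attain $K$. Run to the cap at the rate
$$\alpha=\max(\alpha^*,\underline\alpha),\qquad \underline\alpha=\frac{\log M}{(1-\vartheta)cM}.$$
Since $\log M=\log T+\ell$, Lemma B.1 gives $\underline\alpha\le C\epsilon_cK$, which is small. Together with $g(\alpha^*)\le r$, this shows that $\alpha\le1$ and $\mu\alpha<\vartheta$. Hence $A^M\le1/M\le CbK$.

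If $\alpha>\alpha^*$, the signal term in (4) is at most $K$ and the noise terms are $O(\underline\alpha)$. In both cases, then, $f_\mu(\alpha;r,T)\le(1+C\epsilon_c)K$, and $f_\mu(\alpha;r,t)$ is nonincreasing in $t$.

Take $\delta=b$ and $z=r$ in $\hat f$, so that $P\ge D$. As long as the earlier rare errors are at most $2r$, we have $G_j\le A^jG_0+\lambda_+g$, where $\lambda_+=1+2br/\nu$. It follows that
$$H_k\le rP^k+\lambda_+b\alpha^2(\nu+g)\sum_{j<k}P^j+\frac{b\alpha^2G_0P^k}{P-A}\le(1+Cb/c)\{\hat f(\alpha,k)-g\}.$$
By (19) and monotonicity in time, $\hat f(\alpha,k)-g\le r$. The bound $H_k\le2r$ therefore persists by induction. At the cap,
$$2R_M\le A^MG_0+(1+Cb/c)f_\mu(\alpha;r,T)\le(1+C\epsilon_c)K .$$
This completes the proof of part 2 of Theorem 3.1. ∎

## C Proof of the comparison of scalings

**The benchmark.** The rare equation in (2) and the formula for $R_k$ hold for any deterministic diagonal step matrices. Use the substitution (21), and let $h_k$ be the Euler sequence for $\Gamma_0$ with step $\delta$ started at $r$. Completing the square gives
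$$\begin{gathered}H_{k+1}-h_{k+1}\ge D(\alpha_k)(H_k-h_k)+\delta B_k,\\ B_k=(h_k+\nu)\Big(\tilde\alpha_k-\frac{h_k}{h_k+\nu}\Big)^2+\tilde\alpha_k^2G_k\ge0 .\end{gathered}$$
We have $D\ge1-\delta$, and $(1-\delta)^M\ge\kappa$ because $T\le T_1$. With (12), this yields
$$2R_M\ge\Phi_0(r,T)-Cb+\kappa b\sum_{k<M}B_k . \tag{22}$$
Dropping the sum proves part 1 of Theorem 3.4.

**Upper bound.** By (7), $\Gamma_\mu\ge\Gamma_0/(1+\mu)$. Equations (6) and (11) then give $\Phi_\mu(r,T)\le(1+Cc)\Phi_0(r,T)$. For $c\ge C_3b$, the upper bound in part 2 follows from (18). For smaller $c$, we have $\min\{1,c+b/c\}\ge\kappa$, and the zero schedule suffices.

**Lower bound for $c\ge\sqrt b$.** Let $Z(t)=\Phi_\mu(r,t)-\Phi_0(r,t)\ge0$. The function $\Gamma_0$ is 1-Lipschitz, so (7) and (10) give $\dot Z\ge-Z+\kappa c$ on $[0,T_1]$. Hence $Z(T)\ge\kappa c$. By Lemma A.2, every schedule has $2R_M\ge\Phi_0(r,T)+\kappa c-Cb\ell$. This suffices, since $b\ell=o(c)$ and $b/c\le c$.

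**Lower bound for $c<\sqrt b$.** Consider the indices $k<M$ with $\sum_{j<k}\alpha_j\le1/(4c)$. For these indices, (3) gives $G_k\ge s/8$. Since also $h_k\ge\kappa$, we obtain $B_k\ge\kappa(1+\alpha_k)$. Either all $M$ indices qualify, or the qualifying rates sum to more than $1/(4c)$. Thus $\sum_kB_k\ge\kappa\min(M,1/c)$, and (22) gives
$$2R_M\ge\Phi_0(r,T)-Cb+\kappa\min(1,b/c).$$
Because $\min(1,b/c)\ge\sqrt b>c$, this proves part 2. ∎
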